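# NONCONVERGENCE OF THE PROJECTION SCORE ITERATION IN QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The projection score estimator of Cheng, Feng, Huang and Liu (2022) is computed by repeating a low-dimensional quantile regression until it converges. We ask whether it does converge. With Gaussian covariates and independent errors, the population iteration reaches the true parameter in one step. We show that the sample iteration nevertheless fails to converge with probability bounded away from zero, for any number $d$ of treatments, even when the nuisance parameters are known. Suppose the confounders explain a fraction $R^2$ of the variance of every linear combination of the treatments. Then, in large samples, the probability that the iteration converges from a set of starting values of positive measure is
$$\exp\Big[\tfrac14 d^2\{R^2+\log(1-R^2)\}+O(d\log d)\Big].$$
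Damping improves only the constant, which we also determine. The failure does not affect first-order inference: after $O(\log\log n)$ steps, all iterates stay within $O_p(1/n)$ of every root.

*Key words and phrases:* Fixed-point iteration, projection score, quantile regression, random matrix, stability.

## 1. Introduction

Quantile regression (Koenker and Bassett (1978)) is easy to compute because it is a convex problem. This advantage can be lost when the score is modified to allow for many confounders. Cheng et al. (2022) estimate treatment effects by multiplying the quantile score by the residual from a least squares projection of the treatments on the confounders. In their Section 5, they solve the resulting equation by freezing the projected part of the treatment, fitting an ordinary quantile regression, and repeating. They do not examine whether this sequence has a limit.

Their equation has the form of an instrumental variable quantile regression (Chernozhukov and Hansen (2005)), for which related iterations have been studied. Dominitz and Sherman (2005) gave a general theory of iterative estimators based on asymptotic contraction. Kaido and Wüthrich (2021) applied it to a sequence of convex quantile regressions, assuming that the population map is a contraction. Zhu (2018) showed that of order $\log n$ Newton-type corrections give a root-$n$ estimator. For location models, Jurečková and Malý (1995) showed that successive corrections with a discontinuous score approach the exact estimator at successively better rates. These results bound the error after a prescribed number of steps. They do not say whether the iteration converges on a given sample.

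We show that contraction of the population map does not settle this question, even when the contraction constant is zero. Near a root, the sample map is determined by the $d$ observations with zero residual, so its derivative remains random however large the sample is. We find the exact leading exponent of the probability that any root is stable. We know of no earlier result of this kind for a quantile estimating equation.

The proofs use three existing ideas. Conditioning on the interpolated observations is due to Koenker and Bassett (1978), and was combined with local limit expansions by Portnoy (2012). Ben Arous, Fyodorov and Khoruzhenko (2021) counted stable equilibria of smooth Gaussian vector fields using large deviations of eigenvalues. The matrices that arise here form the real spherical ensemble of Edelman, Kostlan and Shub (1994) and Forrester and Mays (2012); hole probabilities for its complex counterpart were studied by Alishahi and Zamani (2015).

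Section 2 describes the iteration, and Section 3 states the main results. Section 4 treats damping, Section 5 gives a stopping rule, and Section 6 concludes. The proofs are in the Supplementary Material that follows.

## 2. The Projection Score Iteration

Let $(y_i,x_i,z_i)$, $i=1,\dots,n$, be independent copies of $(y,x,z)$, where $x\in\mathbb R^d$, $z\in\mathbb R^q$, and
$$y=x'\beta_0+z'\eta_0+\varepsilon .$$
Let $H_0z$ be the least squares projection of $x$ on $z$. Given approximations $\tilde\eta$ and $\tilde H$ to $\eta_0$ and $H_0$, put
$$\tilde y_i=y_i-z_i'\tilde\eta,\qquad m_i=\tilde Hz_i,\qquad v_i=x_i-m_i .$$
For $\tau\in(0,1)$, write $\psi_\tau(u)=\tau-1(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$. We call $b$ a *root* of the projection score if
$$\sum_{i=1}^n a_iv_i=0\quad\text{for some } a_i\in\partial\rho_\tau(\tilde y_i-x_i'b).\tag{2.1}$$
Thus the multiplier $a_i$ equals $\psi_\tau$ at a nonzero residual, and lies in $[\tau-1,\tau]$ at a zero residual. The algorithm of Cheng et al. (2022) is
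$$\beta^{k+1}=T(\beta^k),\qquad T(b)=\operatorname*{argmin}_t\sum_{i=1}^n\rho_\tau(\tilde y_i-m_i'b-v_i't).\tag{2.2}$$
Its fixed points are exactly the roots.

For a set $h$ of $d$ indices, let $V_h$, $M_h$ and $X_h=V_h+M_h$ have rows $v_i'$, $m_i'$ and $x_i'$, $i\in h$. Define
$$b_h=X_h^{-1}\tilde y_h,\qquad A_h=-V_h^{-1}M_h .$$
A root $b_h$ is *attracting* if the spectral radius $\operatorname{spr}(A_h)$ is less than one. Let $\mathcal A_n$ be the event that an attracting root exists.

**Proposition 1.** *Suppose $n>d$ and $(\tilde y_i,m_i,v_i)_{i\le n}$ has a joint density. Fix any starting value $\beta^0$. The following hold almost surely.*

*(i) $T$ is single-valued and continuous. Every root equals $b_h$ for a unique $h$, and $T(b)=b_h+A_h(b-b_h)$ near that root.*

*(ii) If $\beta^k$ converges, its limit is an attracting root.*

*(iii) The starting values from which (2.2) converges have positive Lebesgue measure if and only if $\mathcal A_n$ occurs.*

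## 3. Asymptotic Properties

The dimension $q$ may depend on $n$ in any way. We use the following assumptions.

(A1) $(x,z)$ is centered Gaussian, $\operatorname{Var}(x-H_0z)=I_d$, and $\operatorname{Var}(H_0z)=\Gamma$ is a fixed positive definite matrix.

(A2) $\varepsilon$ is independent of $(x,z)$, has $\tau$th quantile zero, and has a Lipschitz density $f$ with $f(0)>0$.

(A3) $\tilde\eta$ and $\tilde H$ are nonrandom and, for some $\gamma\in(0,1/3]$,
$$\mathrm E|z'(\tilde\eta-\eta_0)|^2+\mathrm E\|(\tilde H-H_0)z\|^2=O(n^{-2\gamma}).$$

(A4) $\Gamma=R^2(1-R^2)^{-1}I_d$ for some $R\in(0,1)$.

The identity matrix in (A1) is a normalization, because (2.2) is equivariant under linear changes of the treatments. Assumption (A3) includes known nuisance parameters. By conditioning, it also covers estimates from an independent sample that attain the stated rate in probability, since our limiting bounds do not depend on the particular sequence. Assumption (A4) says that all canonical correlations between $x$ and $z$ equal $R$. It is no restriction when $d=1$.

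This setting favors the algorithm. With the true nuisance parameters, $v$ is centered and independent of $(\varepsilon,m)$. By Jensen's inequality, the population version of $T$ therefore sends every $b$ to $\beta_0$.

**Theorem 1.** *Under (A1)–(A3), for every fixed $d\ge1$,*
$$\liminf_{n\to\infty}P\{\text{(2.2) converges from every start}\}>0,\qquad \liminf_{n\to\infty}P(\mathcal A_n^c)>0 .$$
*If $d=1$, then*
$$\liminf_{n\to\infty}P(\mathcal A_n^c)\ge\frac2\pi\Big(\arcsin R-R\sqrt{1-R^2}\Big).$$

By Proposition 1, the probability of convergence from a given start thus stays away from both zero and one. With a single treatment, the algorithm fails on at least 18% of large samples when $R^2=0.5$, and on at least 60% when $R^2=0.9$. The simulations of Cheng et al. (2022) have $H_0=0$, in which case the map with known nuisance parameters is constant.

For several treatments, define
$$I(u)=-\tfrac14\{u+\log(1-u)\},\qquad 0<u<1 .$$
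This function is positive and increasing.

**Theorem 2.** *Under (A1)–(A4), for $d\ge2$, both $\liminf_n\log P(\mathcal A_n)$ and $\limsup_n\log P(\mathcal A_n)$ equal*
$$-d^2I(R^2)+O(d\log d).$$
*The implied constant depends only on $R$, $f$, $\tau$ and $\gamma$.*

The leading term involves neither the quantile level nor the error distribution. A root exists with probability tending to one (Theorem 5), but for large $d$ there is usually no root that the algorithm can converge to.

The next bound holds in finite samples and concerns only the covariates.

**Theorem 3.** *Assume (A1), (A4) and $\tilde H=H_0$. There is a constant $C=C(R)$ such that, for all $n>d\ge2$,*
$$P\Big\{\min_h\operatorname{spr}(A_h)\le1\Big\}\le\exp\{-d^2I(R^2)+Cd\log n\}.$$

Hence, once $d$ exceeds a large multiple of $\log n$, the iteration fails with probability tending to one. This holds whenever $(\tilde y_i)$ has a joint density given the covariates, so the errors may be heteroscedastic or dependent.

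## 4. Damped Iteration

The usual remedy for an unstable iteration is the update
$$\beta^{k+1}=(1-\omega)\beta^k+\omega T(\beta^k).$$
Its derivative at a root is $I_d-\omega V_h^{-1}X_h$. Let $\mathcal D_n$ be the event that this matrix has spectral radius less than one for some root and some $\omega>0$. The step size may thus be chosen after seeing the data.

**Theorem 4.** *Under the conditions of Theorem 2, both $\liminf_n\log P(\mathcal D_n)$ and $\limsup_n\log P(\mathcal D_n)$ equal*
$$-d^2I\Big(\frac{1-\sqrt{1-R^2}}2\Big)+O(d\log d).$$

Writing $R=\sin\phi$, the best damping replaces $\phi$ by $\phi/2$. The exponent remains of order $d^2$.

## 5. Computation

The instability is confined to a very small region, so a prescribed number of steps can replace the convergence criterion.

**Theorem 5.** *Assume (A1)–(A3), fix $d$, and let $\beta^0$ be bounded. A root exists with probability tending to one, and*
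$$\sup_{k\ge(2/\gamma)\log\log n}\ \max_{b\text{ a root}}\|\beta^k-b\|=O_p(1/n).$$

Every such iterate therefore shares any root-$n$ limit distribution of the exact roots.

## 6. Conclusion

The projection score iteration reaches a $1/n$ neighborhood of its target quickly, but often has no limit. It should be stopped after a prescribed number of steps, and its nonconvergence is not evidence of weak identification or misspecification.

Two questions remain open. For a specified starting value, Theorem 2 gives only an upper bound on the probability of convergence; we have not proved a matching lower bound. Also, our results concern centered Gaussian treatments without an intercept, and do not cover nuisance parameters fitted on the same observations, as in the original implementation.

## Supplementary Material

We write $\|\cdot\|$ for the Euclidean or operator norm. Constants $c,C,C_0$ depend only on $f,\tau,\gamma$ and $\|\Gamma\|$, and not on $d$. In Sections S2–S4, $d$ is fixed and $n$ is sufficiently large; terms $O(\cdot)$ in $n$ may depend on $d$.

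### S1. Proof of Proposition 1

Almost surely, the following hold:

- All $V_h,M_h,X_h$ are invertible, and no $A_h$ has an eigenvalue of modulus one.
- At most $d$ of the residuals $\tilde y_i-x_i'b$ vanish at any $b$.
- $\sum a_iv_i\ne0$ whenever all but at most $d-1$ of the $a_i$ lie in $\{\tau-1,\tau\}$.

By the last property, each minimizer in (2.2) has at least $d$ zero residuals. It is therefore one of the finitely many points $V_h^{-1}(\tilde y_h-M_hb)$. The set of minimizers is convex, so it is a single point. The map $T$ is locally bounded and has a closed graph, so it is continuous.

At a root exactly $d$ residuals vanish, say those in $h$. The multipliers in (2.1) certify the optimality of $V_h^{-1}(\tilde y_h-M_hb)$ as long as the other residuals keep their signs. This proves (i).

A limit of $\beta^k$ is a root $b_h$. If it is not attracting, $A_h$ has a possibly complex left eigenvector $\ell$ with eigenvalue of modulus greater than one. By (i), $\ell(\beta^k-b_h)=0$ for all large $k$.

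Fix the covariates, $h$, $k$, and the index sets $h_1,\dots,h_k$ used in the first $k$ steps. Then $\ell(\beta^k-b_h)$ is an affine function of $\tilde y$. Replacing each $\tilde y_i$ by $\tilde y_i+x_i'u$ changes it by $-\ell A_{h_k}\cdots A_{h_1}u$. It is thus nonconstant, and vanishes with probability zero. There are countably many choices, which proves (ii).

An attracting root attracts a neighborhood of itself. Together with (ii) and Fubini's theorem, this gives (iii). ∎

### S2. Mean and fluctuations of the score

Put $w=(m',v')'$ and $\theta=(b',t')'$, abbreviated to $(b,t)$. The vector $w$ is centered Gaussian, with covariance tending to $\operatorname{diag}(\Gamma,I_d)$. Moreover, $J=\mathrm E(vm')=O(n^{-\gamma})$ and $D=\mathrm E(vv')\to I_d$.

Move the origin of the parameter space to $\beta_0+\{\mathrm E(vx')\}^{-1}\mathrm E\{vz'(\eta_0-\tilde\eta)\}$. Then $\tilde y=\varepsilon+\xi$, where $(\xi,w)$ is centered Gaussian, $\mathrm E\xi^2\to0$, and $\mathrm E(v\xi)=0$. The conditional density $f_n(\cdot\mid w)$ of $\tilde y$ is bounded by $\sup f$. For fixed $w$, it satisfies $f_n(s_n\mid w)\to f(0)$ whenever $s_n\to0$.

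Gaussian integration by parts gives
$$\mu(\theta):=\mathrm E\{\psi_\tau(\tilde y-w'\theta)v\}=-\kappa(\theta)(Jb+Dt),\qquad \kappa(\theta)=\mathrm Ef(w'\theta-\xi).\tag{S.1}$$
By (A2), $\kappa$ is $C$-Lipschitz and $\kappa(\theta)\ge c/(1+\|\theta\|)$. In particular,
$$\|\mu(b,b)\|\ge c\min(\|b\|,1).\tag{S.2}$$

For a set $U$ of indices, let
$$Z_U(\theta)=\sum_{i\in U}\{\psi_\tau(\tilde y_i-w_i'\theta)v_i-\mu(\theta)\},$$
and let $L_U(b,r)$ count the $i\in U$ with $|\tilde y_i-x_i'b|\le r\|w_i\|/n$. Define
$$\Omega_U(b)=\sup_{r\ge1}\Big\{r^{-2/3}\sup_{\|\theta-(b,b)\|\le r/n}\|Z_U(\theta)-Z_U(b,b)\|+r^{-2}L_U(b,r)\Big\}.$$
This quantity is subadditive over disjoint sets $U$. Call a root $b_h$ *$K$-regular* if $\Omega_{h^c}(b_h)\le K$. Let $\mathcal E_n$ be the event that $\sup_\theta\|Z_{\{1,\dots,n\}}(\theta)\|\le n^{2/3}$.

**Lemma 1.** *$P(\mathcal E_n^c)=o(n^{-d})$. For all nonrandom $U$ and $b$, $\|\Omega_U(b)\|_{L^{2d}}\le Cd^3$.*

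*Proof.* Half-spaces in $\mathbb R^{2d+1}$ have VC dimension $O(d)$. Consider one coordinate of $Z_U$, or of its increments over a ball, and let $F$ be an envelope of the uncentered summands. Symmetrization and the entropy bound (van der Vaart and Wellner (1996), proof of Theorem 2.14.1) show that the supremum has $L^p$ norm at most
$$C\sqrt{pd}\,\Big\|\sum_iF_i^2\Big\|_{L^{p/2}}^{1/2},\qquad p\ge2.$$
Taking $F=\|w\|$ and $p>6d$ proves the first claim by Markov's inequality.

For the ball of radius $r/n$, take $F=\|w\|1(|\tilde y-x'b|\le r\|w\|/n)$. For $1\le k\le d$,
$$n\mathrm EF^{2k}\le Cr\,\mathrm E\|w\|^{2k+1}\le r(Cd)^{3k/2}.$$
Expanding the $d$th moment over the at most $d^d$ partitions of $\{1,\dots,d\}$ gives $\|\sum F_i^2\|_{L^d}\le Cd^{5/2}r$. Hence the supremum of the vector increments has $L^{2d}$ norm at most $Cd^3\sqrt r$. The same expansion gives $\|L_U(b,r)\|_{L^{2d}}\le Cd^{3/2}r$. Summing over $r=2^j$ completes the proof. ∎

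### S3. The observations interpolated by a root

Let $V$ and $M$ be independent $d\times d$ matrices with independent $N(0,I_d)$ and $N(0,\Gamma)$ rows, respectively. For a Borel set $B$ of triples $(V,M,a)$, define the finite measure
$$\nu(B)=\frac1{d!}\,\mathrm E\int_{(\tau-1,\tau)^d}1_B(V,M,a)\,|\det V\,\det(V+M)|\,da .$$
Let $N_n(B)$ count the roots with $(V_h,M_h,a_h)\in B$, where $a_h$ holds the multipliers in (2.1) indexed by $h$. Let $N_n^K(B)$ count those that are also $K$-regular.

**Lemma 2.** *$\mathrm EN_n(B)\to\nu(B)$, and there is $C_0\ge1$ such that*
$$\limsup_n\mathrm E\{N_n(B)-N_n^K(B)\}\le(C_0d^3/K)^d\,\nu(B).$$

*Proof.* Take $h=\{1,\dots,d\}$. Let $p_b$ be the density of
$$S(b)=\sum_{i>d}\psi_\tau(\tilde y_i-x_i'b)v_i .$$
Given $(V_h,M_h)$, the point $b_h$ has density $|\det X_h|\prod_{i\le d}f_n(x_i'b\mid w_i)$. It is a root with multipliers $a$ exactly when $S(b_h)=-V_h'a$. By exchangeability,
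$$\mathrm EN_n(B)=\binom nd\mathrm E\int_{(\tau-1,\tau)^d}\!\!1_B\,|\det V_h\det X_h|\int\prod_{i\le d}f_n(x_i'b\mid w_i)\,p_b(-V_h'a)\,db\,da.\tag{S.3}$$

We use Theorem 1.1 of Bobkov and Götze (2024). For i.i.d. centered isotropic vectors with bounded density and finite third moments, it states that the density of the normalized sum of $k$ terms is uniformly within $O(k^{-1/2})$ of the standard normal density. The constant depends only on these bounds and $d$.

Each summand of $S(b)$ equals $\tau v_i$ or $(\tau-1)v_i$. Uniformly in $b$, it therefore has a bounded density and sub-Gaussian tails, and hence a covariance bounded above and below. So the theorem applies uniformly in $b$.

Let $\varphi$ be the $N\{0,\tau(1-\tau)I_d\}$ density. For $b=u/\sqrt n$ and fixed $u$ and $s$, (S.1) now gives
$$n^{d/2}p_b(s)\to\varphi\{f(0)u\}.\tag{S.4}$$

For domination, split $S(b)$ into two independent halves, each with density $O(n^{-d/2})$. If $S(b)=s$, one half deviates from its mean by at least $\|s-\mathrm ES(b)\|/2$. Sub-Gaussian tails and (S.2) give
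$$p_b(s)\le C_1n^{-d/2}\exp\{C_1\|s\|^2/n-c_1n\min(\|b\|^2,1)\},$$
where $c_1,C_1$ may depend on $d$. At $s=-V_h'a$, the first term in the exponent is absorbed by the Gaussian density of $(V_h,M_h)$.

Since the density of $b_h$ integrates to one, the region $\|b\|>1$ contributes $O(n^de^{-c_1n})$ to (S.3). On the remaining region, substitute $b=u/\sqrt n$ and use dominated convergence. The first claim follows because $\int f(0)^d\varphi\{f(0)u\}\,du=1$.

If $\Omega_{h^c}(b)>K$, then $\Omega_U(b)>K/2$ for one of the halves $U$. By Lemma 1, each of these two events has probability at most $\epsilon=(2Cd^3/K)^{2d}$. Condition on that half and use the density of the other. For irregular roots, the limit in (S.4) is then replaced by at most
$$\min\big[\varphi\{f(0)u\},\ 2^{1+d/2}\epsilon\,\varphi(0)\big].$$
Bound the minimum by the geometric mean. Its integral against $f(0)^d\,du$ is at most $2^{1/2+3d/4}\sqrt\epsilon$, which proves the second claim. ∎

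There are at most $n^d$ roots. Lemmas 1 and 2 therefore give
$$\liminf_n\mathrm E\{N_n^K(B);\mathcal E_n\}\ge\nu(B)/2\qquad\text{for }K=2C_0d^3.\tag{S.5}$$

### S4. Contraction toward a regular root

Put $\alpha=1-\gamma/2$.

**Lemma 3.** *Almost surely on $\mathcal E_n$, the following hold.*

*(i) $\|T(b)\|\le O(n^{-\gamma})(1+\|b\|)$ for all $b$. A root exists, and all roots are $O(n^{-1/3})$.*

*(ii) Let $b_h$ be a $K$-regular root with multipliers $a_i$, where $K\ge1$. For $\|b\|\le1$, let $\bar a_i$ be multipliers for the minimization defining $T(b)$. Put $\delta_0=n(b-b_h)$ and $\delta_1=n\{T(b)-b_h\}$. If $\delta_1\ne0$, then*
$$c\|\delta_1\|+\frac1{\|\delta_1\|}\sum_{i\in h}(a_i-\bar a_i)v_i'\delta_1\le2K(1+\|\delta_0\|+\|\delta_1\|)^\alpha .\tag{S.6}$$

*(iii) In the setting of (ii), with $\Lambda=\{C(K+\sqrt d\|V_h\|)\}^{1/(1-\alpha)}$,*
$$\max(1,\|\delta_1\|/\Lambda)\le\max(1,\|\delta_0\|/\Lambda)^\alpha .$$
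*In particular, every root is within $\Lambda/n$ of $b_h$.*

*Proof.* Let $\theta=(b,T(b))$. Almost surely, the hyperplanes $\{\theta:w_i'\theta=\tilde y_i\}$ through any one point have linearly independent normals. Hence $(\bar a_i)$ is a convex combination of the vectors $\{\psi_\tau(\tilde y_i-w_i'\theta_1)\}_i$ at points $\theta_1$ arbitrarily close to $\theta$. Any closed ball that contains the values of $Z_U$ near $\theta$ therefore contains $\sum_{i\in U}\{\bar a_iv_i-\mu(\theta)\}$.

Since $\sum_i\bar a_iv_i=0$, we get $\|\mu(\theta)\|\le n^{-1/3}$ on $\mathcal E_n$. The bounds in (i) follow from (S.1), the lower bound on $\kappa$, and (S.2). In particular, $T$ maps the unit ball into itself, so a root exists by Brouwer's theorem.

For (ii), put $\theta_h=(b_h,b_h)$ and $r=1+\|\delta_0\|+\|\delta_1\|\le4n$. Subtracting the optimality conditions at $\theta_h$ and $\theta$, and using regularity, gives
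$$\Big\|\sum_{i\in h}(a_i-\bar a_i)v_i+(n-d)\{\mu(\theta_h)-\mu(\theta)\}\Big\|\le Kr^{2/3}.$$
By (S.1),
$$n\{\mu(\theta_h)-\mu(\theta)\}=\kappa(\theta)D\delta_1+\kappa(\theta)J\delta_0+n\{\kappa(\theta)-\kappa(\theta_h)\}(J+D)b_h .$$
The last two terms are $O(n^{-\gamma})r$, which is at most $r^\alpha$ for large $n$. Taking the inner product with $\delta_1/\|\delta_1\|$ proves (S.6).

For (iii), $|a_i-\bar a_i|\le1$, so the second term of (S.6) is at least $-\sqrt d\|V_h\|$. For a suitable $C$, it follows that
$$\|\delta_1\|/\Lambda\le\max(1,\|\delta_0\|/\Lambda,\|\delta_1\|/\Lambda)^\alpha.$$
This gives the claim because $\alpha<1$. When $b$ is a root, $\delta_0=\delta_1$, which forces $\|\delta_0\|\le\Lambda$. ∎

### S5. The probability that a Gaussian pencil is stable

**Lemma 4.** *Let $V$ and $G$ be independent $d\times d$ standard Gaussian matrices, $d\ge2$, and let $s\in\{0,2\}$. Uniformly for $\phi$ in compact subsets of $(0,\pi/2)$,*
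$$\log\frac{\mathrm E\{|\det V|^s;\ \operatorname{spr}(V^{-1}G)<\cot\phi\}}{\mathrm E|\det V|^s}=-d^2I(\sin^2\phi)+O(d\log d).$$

*Proof.* *Step 1: the eigenvalue density.* Suppose $V^{-1}G$ has $k$ real eigenvalues and $l$ conjugate pairs. We use the generalized real Schur decomposition (compare Edelman, Kostlan and Shub (1994)). Two orthogonal matrices bring $V$ and $G$ to block upper triangular form. The diagonal blocks $(V_j,G_j)$ have size $n_j=1$ for $k$ indices and $n_j=2$ for $l$ indices.

The differential of this change of variables is block triangular, with diagonal maps
$$(P,Q)\mapsto(V_iP-QV_j,\ G_iP-QG_j),\qquad i>j.$$
Its Jacobian is therefore $\prod_j|\det V_j|^{d-n_j}$ times the product of the distances between eigenvalues in different blocks.

Integrate out the orthogonal matrices and the off-diagonal blocks. This leaves independent standard Gaussian diagonal blocks, weighted by the Jacobian and by a constant $c_d(2/\pi)^l/(k!\,l!)$. Here $k!\,l!$ counts the orderings of the blocks. The factor $(2/\pi)^l$ comes from the volume of $O(1)^k\times O(2)^l$ and the number of vanishing entries.

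Put $N=d+s$, include the weight $|\det V|^s$, and substitute $G_j=V_jB_j$. Integrating out $V_j$ gives $B_j$ the weight
$$(2\pi)^{-n_j^2/2}\,\mathrm E|\det V_j|^N\,\det(I_{n_j}+B_jB_j')^{-(N+n_j)/2}.$$
The moment equals $N!$ if $n_j=2$, and is of order $(N!)^{1/2}N^{-1/4}$ if $n_j=1$. The product of the moments is thus $(N!)^{d/2}e^{O(d\log d)}$, whatever $k$ is.

For a block with eigenvalues $\lambda,\bar\lambda$, put $y=\operatorname{Im}\lambda>0$ and $L=1+|\lambda|^2$. Integrating the determinant factor over the remaining coordinates of $B_j$ gives an absolute constant times
$$y\int_{2y}^\infty(L^2-4y^2+t^2)^{-N/2-1}dt=yL^{-N-1}\int_0^\infty\Big(1+u^2+\frac{4uy}L\Big)^{-N/2-1}du;$$
see Forrester and Mays (2012), equation (22) of the arXiv version. As $4y\le2L$, the last integral lies between $1/(N+1)$ and $\pi/2$.

Consequently, on each set $\mathbb R^k\times\mathbb C_+^l$, the weighted eigenvalue density is $K_de^{O(d\log d)}W(\lambda)$. Here $K_d$ does not depend on $k$, and
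$$W(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j|\prod_{j=1}^d(1+|\lambda_j|^2)^{-(N+1)/2}.$$
Let $\mathcal Z(a)$ be the integral of $W$ over $\{\max|\lambda_j|<a\}$, summed over $k$. The ratio in the lemma equals $e^{O(d\log d)}\mathcal Z(\cot\phi)/\mathcal Z(\infty)$.

*Step 2: an upper bound for $\mathcal Z(a)$.* For $a\in(0,\infty]$, define
$$g_a(t)=\sup_{0<r<a}\{t\log r-\tfrac12\log(1+r^2)\},\qquad0\le t\le1 .$$
This function is convex and bounded, so its Riemann sums of mesh $O(1/d)$ have error $O(1/d)$. Expanding the Vandermonde determinant into $d!$ monomials gives
$$W(\lambda)\le d!\exp\Big\{(d-1)\sum_{j=0}^{d-1}g_a\Big(\frac j{d-1}\Big)\Big\}\prod_{j=1}^d(1+|\lambda_j|^2)^{-1}.$$
The last product has integral at most $\pi^d$. Thus $\log\mathcal Z(a)\le d^2\int_0^1g_a+O(d\log d)$.

*Step 3: a matching lower bound.* Take $k\in\{0,1\}$ with the parity of $d$. For $j=1,\dots,l$, put
$$k_j=k+2j-1,\qquad r_j=\min\big[a,\{k_j/(d-k_j)\}^{1/2}\big].$$
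The value $r_j$ attains $g_a(k_j/d)$. Draw $\lambda_j$ independently and uniformly from the upper half of the annulus $(1-1/d)r_j<|\lambda|<r_j$. If $k=1$, draw the real eigenvalue uniformly from $(0,\min(a,1)/d)$. The product of these regions has volume $e^{O(d\log d)}$.

Averaging over the argument of $\lambda_j$ gives, for every fixed $\zeta\in\mathbb C$,
$$\mathrm E\log|(\lambda_j-\zeta)(\bar\lambda_j-\zeta)|\ge2\,\mathrm E\log|\lambda_j|,\qquad \mathrm E\log|\lambda_j-\bar\lambda_j|=\mathrm E\log|\lambda_j| .$$
The $j$th pair is preceded by $k_j-1$ eigenvalues. By Jensen's inequality,
$$\begin{aligned}\log\mathcal Z(a)&\ge\sum_j\{(2k_j-1)\log r_j-(N+1)\log(1+r_j^2)\}-O(d\log d)\\&=2d\sum_jg_a(k_j/d)-O(d\log d)=d^2\int_0^1g_a-O(d\log d).\end{aligned}$$

*Step 4: the constant.* Let $a=\cot\phi$ and $p=\cos^2\phi$. Then $g_a=g_\infty$ on $[0,p]$, and
$$\int_0^1(g_\infty-g_a)=\frac12\int_p^1\Big\{t\log\frac tp+(1-t)\log\frac{1-t}{1-p}\Big\}dt=\frac{-\log p-(1-p)}4 .$$
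This equals $I(\sin^2\phi)$. ∎

### S6. Proofs of the theorems

**Proof of Theorem 1.** Let $K=2C_0d^3$, and let $\sigma$ be a large constant. For $j\in\{0,2\}$, define
$$B_j=\big\{\|V-\sigma I_d\|<1,\ \|M-j\sigma I_d\|<1,\ a\in[\tau-\tfrac34,\tau-\tfrac14]^d\big\}.$$
Since $\Gamma$ is positive definite, $\nu(B_j)>0$.

On $\mathcal E_n$, let $b_h$ be a $K$-regular root in $B_j$, and use the notation of Lemma 3. For $i\in h$, the residual at $(b,T(b))$ is $-s_i/n$, where $s_i=m_i'\delta_0+v_i'\delta_1$. Hence
$$(a_i-\bar a_i)s_i\ge|s_i|/4 .$$

We rule out two situations.

- Suppose $j=0$ and $\|\delta_1\|>\|\delta_0\|/2$. The sum in (S.6) is then at least $\frac14\|V_h\delta_1\|_1-\frac54\|M_h\delta_0\|_1$.
- Suppose $j=2$ and $b$ is a second root, so that $\delta_0=\delta_1\ne0$. Since $3v_i=x_i+(2v_i-m_i)$, the sum is at least $\frac1{12}\|X_h\delta_1\|_1-\frac13\|(2V_h-M_h)\delta_1\|_1$.

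In either situation, (S.6) implies, with $u=\|\delta_1\|$,
$$cu+(\sigma-1)/4-3\sqrt d\le2K(1+3u)^\alpha .$$
For large $\sigma$, this is false for all $u\ge0$.

A regular root in $B_0$ therefore satisfies $\|T(b)-b_h\|\le\|b-b_h\|/2$ on the unit ball. Every orbit enters and stays in this ball by Lemma 3(i), so every orbit converges to $b_h$. A regular root in $B_2$ is the only root, and it is not attracting, because $A_h$ is close to $-2I_d$.

In both cases $N_n^K(B_j)\le1$ on $\mathcal E_n$. The first two claims now follow from (S.5).

For $d=1$, write $R=\sin\phi$ and $M=G\tan\phi$, where $G$ is standard normal. By Lemma 2, symmetry in $G$, and polar coordinates,
$$\begin{aligned}\limsup_nP(\mathcal A_n)&\le\mathrm E\{V(V+M);|M|<|V|\}=\mathrm E(V^2;|G|<|V|\cot\phi)\\&=\frac4\pi\int_0^{\pi/2-\phi}\cos^2t\,dt=1-\frac2\pi(\phi-\sin\phi\cos\phi).\qquad∎\end{aligned}$$

**Proof of Theorem 2.** Write $R=\sin\phi$, $M=G\tan\phi$ and $A=-V^{-1}M$. For $B=\{\operatorname{spr}(A)<1\}$,
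$$\nu(B)=\mathrm E\{(\det V)^2|\det(I_d-A)|;B\}/d!,\qquad \mathrm E(\det V)^2=d! .$$
The factor $|\det(I_d-A)|$ is at most $2^d$ on $B$. It is at least $d^{-d}$ when $\operatorname{spr}(A)<1-1/d$. Applying Lemma 4 at $\phi$ and at an angle $\phi+O(1/d)$ gives
$$\log\nu(B)=-d^2I(R^2)+O(d\log d).$$
The upper bound follows from $P(\mathcal A_n)\le\mathrm EN_n(B)$ and Lemma 2.

For the lower bound, Theorem 1 allows us to assume that $d$ is large. Let $B^*=B\cap\{\|V\|\le d^2\}$. By the Cauchy–Schwarz inequality and Gaussian concentration,
$$\nu(\|V\|>d^2)\le\exp\{O(d\log d)-cd^4\},$$
so $\nu(B^*)\ge\nu(B)/2$.

Take $K=2C_0d^3$, and suppose that $\mathcal E_n$ holds and $b_h$ is a $K$-regular root in $B^*$. By Lemma 3(iii), all roots lie within $\Lambda/n$ of $b_h$, where $\Lambda\le d^C$. An observation interpolated by any root then belongs to $h$ or is counted by $L_{h^c}(b_h,2\Lambda)\le4K\Lambda^2$. So there are at most $(d+4K\Lambda^2)^d=e^{O(d\log d)}$ roots. By (S.5),
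$$\liminf_nP(\mathcal A_n)\ge e^{-O(d\log d)}\liminf_n\mathrm E\{N_n^K(B^*);\mathcal E_n\}\ge e^{-O(d\log d)}\nu(B).\qquad∎$$

**Proof of Theorem 3.** Each $A_h$ has exactly the law of $-\tan\phi\,V^{-1}G$, and its spectral radius equals one with probability zero. Apply Lemma 4 with $s=0$, and take a union bound over the at most $n^d$ sets $h$. ∎

**Proof of Theorem 4.** A root is stable for some $\omega>0$ exactly when all eigenvalues of $V_h^{-1}X_h$ have positive real part. Let $B$ be the corresponding set of $(V,M,a)$. With $M=G\tan\phi$, put
$$V_1=V\cos\tfrac\phi2+G\sin\tfrac\phi2,\qquad G_1=G\cos\tfrac\phi2-V\sin\tfrac\phi2,\qquad Y=\tan\tfrac\phi2\,V_1^{-1}G_1 .$$
The matrices $V_1$ and $G_1$ are independent standard Gaussian, and
$$V=\cos\tfrac\phi2\,V_1(I_d-Y),\qquad (V+M)\cos\phi=\cos\tfrac\phi2\,V_1(I_d+Y).$$
Since $\operatorname{Re}\{(1+\lambda)/(1-\lambda)\}>0$ exactly when $|\lambda|<1$, we have $B=\{\operatorname{spr}(Y)<1\}$.

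The weight defining $\nu$ is $e^{O(d)}(\det V_1)^2|\det(I_d-Y^2)|$. Its last factor is at most $2^d$ on $B$, and at least $d^{-d}$ when $\operatorname{spr}(Y)<1-1/d$. Lemma 4 gives
$$\log\nu(B)=-d^2I\{\sin^2(\phi/2)\}+O(d\log d),$$
where $\sin^2(\phi/2)=(1-\sqrt{1-R^2})/2$. The passage from $\nu(B)$ to $P(\mathcal D_n)$ is the same as in Theorem 2, with $\mathcal A_n\subset\mathcal D_n$ covering small $d$. ∎

**Proof of Theorem 5.** Existence follows from Lemmas 1 and 3(i). Fix $\epsilon>0$. Since $\nu$ is finite, Lemma 2 provides $K$ such that, with limiting probability at least $1-\epsilon$, every root is $K$-regular and has $\|V_h\|\le K$.

On this event and $\mathcal E_n$, Lemma 3(iii) holds at every root with a common nonrandom $\Lambda$. Also, $\beta^k$ lies in the unit ball for all $k\ge1$. By induction, for every root $b_h$,
$$n\|\beta^k-b_h\|\le\Lambda(2n)^{\alpha^{k-1}} .$$
If $k\ge(2/\gamma)\log\log n$, then $\alpha^k\le1/\log n$, so the right side is bounded. ∎
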